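# Exact limit of nonlinear prediction for weak pathway interactions in multi-kernel linear mixed models

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Multi-kernel linear mixed models describe the interaction of two omics layers by the Hadamard product of their kernels, and predict it with the best linear unbiased predictor (BLUP). The same covariance arises when the interaction is a sum of products of a genetic score and a methylation score, one product per pathway. The interaction is then not Gaussian, and we ask how much accuracy the BLUP gives up.

**Results:** We assume Gaussian pathway effects and known variance parameters. For arbitrary kernels, we bound the improvement that any predictor can make on the BLUP. When the interaction is weak in every direction and a resolvent of the design stays bounded, we determine the optimal explained variance to first order and attain it with explicit polynomials. For weak interactions, regular kernels, $k$ equally strong pathways and a new subject with independently drawn layers, the optimal squared correlation is asymptotically that of the BLUP multiplied by $1/(1-x^2)$, provided that $x=hn/(k\sqrt{p_eq_e})<1$. Here $n$ is the sample size, $h$ is the ratio of interaction variance to error variance, and $p_e,q_e$ are effective numbers of markers. For $x\ge1$ the ratio diverges.

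**Supplementary information:** All proofs are in Appendix A.

## 1 Introduction

Genomic risk prediction relies heavily on linear mixed models (LMMs), which need only a similarity matrix for each source of variation. An interaction between two sources is commonly given the Hadamard product of their kernels (Jarquín *et al.*, 2014). The multi-kernel penalized LMM of Li *et al.* (2020) uses $K_g\circ K_m$ for the interaction of genotype and methylation in a region. They interpret this choice as one independent Gaussian coefficient for each pair of a variant and a CpG site, in which case the BLUP is optimal.

The kernel has a second interpretation. If independent centred effects have covariances $K_g$ and $K_m$, their entrywise product has covariance $K_g\circ K_m$. Such products describe a pathway whose genetic activity is modulated by methylation. They go back to Tukey (1949), and have been used in genetics by Chatterjee *et al.* (2006) and Sheppard *et al.* (2021). The two interpretations give the same covariance and the same BLUP, but under the second a nonlinear predictor may do better. We ask by how much, and from what sample size.

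The closest earlier work concerns low-rank matrix estimation. For a matrix observed entry by entry, the limiting optimal error is known under white noise (Miolane, 2017), block variance profiles (Behne and Reeves, 2022; Guionnet *et al.*, 2022) and Kronecker noise (Zhang and Mondelli, 2024). Below the recovery threshold these limits equal the prior variance, so they do not separate the BLUP from the optimal predictor. The finer factor $1/(1-x^2)$ appears in El Alaoui and Jordan (2018) for one factor in white noise; see also El Alaoui *et al.* (2020). Schramm and Wein (2022) and Sohn and Wein (2025) bound the accuracy of low-degree polynomials, but not of arbitrary predictors. For random designs, Cai and Zhang (2015) give recovery rates from rank-one measurements, and Camilli *et al.* (2023) show that wide networks and linear models have the same limiting optimal error in certain regimes.

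These results do not cover a given pair of omics kernels. Markers are correlated within and between layers, the other random effects make the noise correlated, and the number of pathways may be small or large.

We treat fixed designs with any number of pathways. We (i) bound the gain of every predictor over the BLUP in finite samples, (ii) find the optimal accuracy for weak interactions below a spectral threshold, and (iii) show that the ratio to the BLUP diverges from that threshold on, when the shares of the pathways are equal and the design is not too localized. The main tool is an exact identity that expresses the posterior mean through a finite sum over paths and one remainder. It turns a calculation with polynomials into a bound on all predictors. Section 2 gives the model and theorems, and Section 3 evaluates them for regular kernels.

## 2 Materials and methods

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $\langle\cdot,\cdot\rangle$ the trace inner product.

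### 2.1 Prediction under a pathway model

Write $K_g(i,j)=a_i^Ta_j$ and $K_m(i,j)=b_i^Tb_j$, with fixed $a_i\in\mathbb R^p$ and $b_i\in\mathbb R^q$. Every pair of positive semidefinite kernels has this form. We consider

$$y=X\beta+o+\varepsilon,\qquad o_i=\sigma a_i^TBb_i,\qquad B=\sum_l B_l,\qquad B_l=\sqrt{\pi_l}\,u_lv_l^T. \tag{1}$$

The vectors $u_l,v_l$ are independent standard Gaussian. The finitely many shares $\pi_l>0$ sum to one. The independent term $\varepsilon\sim N(0,\Sigma_0)$, with $\Sigma_0\succ0$, contains the error and all other random effects. Put

$$k=1/\max_l\pi_l,\qquad \mu_j=\sum_l\pi_l^{j+1}\le k^{-j}.$$

Equality holds for $k$ equal shares. The entries of $B$ are uncorrelated with unit variance, so $\operatorname{cov}(o)=\sigma^2K_g\circ K_m$ for all shares. The model of Li *et al.* is the limit $k\to\infty$.

We remove the fixed effects as in restricted maximum likelihood. Choose $C$ of maximal rank with $CX=0$ and $C\Sigma_0C^T=I$, and set $Y=Cy$ and $\Omega=C^TC$. Then

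$$Y_i=\langle A_i,B\rangle+Z_i,\qquad A_i=\sigma\sum_jC_{ij}a_jb_j^T,\qquad Z\sim N(0,I). \tag{2}$$

A *predictor* is any square-integrable function of $Y$. The theorems use only (2), with arbitrary matrices $A_i$. Block-diagonal $A_i$ therefore cover several regions with common shares.

Let $A_t=\sum_it_iA_i$ for a vector $t$, and let $P$ be the operator $M\mapsto\sum_i\langle A_i,M\rangle A_i$. The BLUP of $B$ is $\hat B=(I+P)^{-1}A_Y$. Define

$$\nu=\operatorname{tr}P=\sigma^2\operatorname{tr}\{\Omega(K_g\circ K_m)\},\qquad \delta=\|P\|=\sigma^2\|\Omega^{1/2}(K_g\circ K_m)\Omega^{1/2}\|.$$

We assume $\nu>0$. The number $\delta$ is the largest signal-to-noise ratio in any direction, and the interaction is *weak* when $\delta$ is small.

Given weights $0\preceq Q_g,Q_m\preceq I$, let $\|M\|_w=\|Q_g^{1/2}MQ_m^{1/2}\|_F$. The explained variance of a predictor $f$ is

$$V(f)=E\|B\|_w^2-E\|B-f(Y)\|_w^2 .$$

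Suppose a new subject has independent profiles $a$ and $b$ with second moments proportional to $Q_g$ and $Q_m$. Then $V(f)$ is proportional to the reduction in mean squared error for that subject's interaction term. The maximum $V^*$ is attained by $E[B\mid Y]$. For identity weights we write $\Delta=V^*-V(\hat B)$.

### 2.2 Path predictors

Let $\theta_s(t)=A_tA_t^TA_t\cdots$, with $s$ alternating factors. Let $W_s$ be obtained from $\theta_s$ by replacing each monomial $t^\alpha$ with the Hermite polynomial $\prod_i\mathrm{He}_{\alpha_i}(t_i)$. Thus $W_1(t)=A_t$ and

$$W_3(t)=A_tA_t^TA_t-\sum_i\left(A_iA_i^TA_t+A_iA_t^TA_i+A_tA_i^TA_i\right).$$

The path predictor of order $J$ is

$$f_J(Y)=\sum_{j=0}^{J-1}\mu_jW_{2j+1}(Y).$$

It is related to the self-avoiding walk estimators of Hopkins and Steurer (2017), and is computable in polynomial time for fixed $J$.

Its accuracy is governed by a map on block-diagonal symmetric matrices,

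$$\Phi(Q_1\oplus Q_2)=\sum_iA_iQ_2A_i^T\ \oplus\ \sum_iA_i^TQ_1A_i .$$

This map is self-adjoint and preserves the semidefinite order. Let $\psi$ be its spectral radius, and put

$$d=\|\Phi(I)\|,\qquad \chi=\Big\|\sum_{j\ge0}k^{-j}\Phi^j(I)\Big\|.$$

The series converges exactly when $\psi<k$, and then $d\le\chi k$. Finally, define

$$w_j=\operatorname{tr}\{\Phi^{2j+1}(Q_g\oplus0)\,(0\oplus Q_m)\},\qquad S_J=\sum_{j=0}^{J-1}\mu_j^2w_j .$$

### 2.3 Theoretical results

All results rest on the following identity. Its right-hand side involves the unobserved noise $Z$, whose polynomials have computable second moments.

**LEMMA 1.** *For every $J\ge1$, with $R_J=W_{2J}(Z)\sum_l\pi_l^JB_l$,*

$$E[B\mid Y]=E[f_J(Z)+R_J\mid Y], \tag{3}$$

$$(I+P)\,(E[B\mid Y]-\hat B)=E[f_J(Z)-A_Z+R_J\mid Y]. \tag{4}$$

**THEOREM 1.** *The following hold for all kernels and all shares.*

a. *Let the target be $\langle A_0,B\rangle+\varepsilon_0$, where $A_0$ is any matrix and $(\varepsilon_0,Z)$ is centred Gaussian and independent of the pathway effects. Every predictor has mean squared error at least $1-\mu_2d(d+\delta)$ times that of the BLUP.*

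b. *If $k\ge2d+2\delta(5+\log_2q)$, then $\Delta\le5\nu(d+2\delta)^2/k^2$.*

c. *If $\delta\le1$ and $d\le k$, then, with identity weights and an absolute constant $c>0$,*
$$\Delta\ge c\,\mu_1^2\,\frac{\{w_1-6\nu\delta(d+\delta)\}_+^2}{\nu d^2}.$$

**THEOREM 2.** *The following hold for all kernels, shares and weights.*

a. *If $\psi<k$ and $k\ge2\chi\delta$, then*
$$V^*\le S_\infty+\frac{\nu}{k}\left\{8\chi^5\delta+6q\chi\,e^{-k/(4\chi^2\delta)}\right\}.$$

b. *If $\delta\le1$ and $d\le Dk$, then $|V(f_J)-S_J|\le C\sqrt\delta\,\nu$, where $C$ depends only on $J$ and $D$.*

**THEOREM 3.** *Consider a sequence of models with $\delta\to0$.*

a. *If $\chi$ is bounded and $\delta\log(2q)=o(k)$, then*
$$V^*=\sum_{j\ge0}\mu_j^2w_j+o(\nu),\qquad V(\hat B)=w_0+o(\nu).$$
*Moreover, $V(f_J)=V^*-o(\nu)$ if $J\to\infty$ slowly enough.*

b. *Suppose the shares are equal and $d=O(k)$. Suppose also that some $Q=Q_1\oplus0$, with $0\preceq Q_1\preceq I$, satisfies $\Phi^2(Q)\succeq(1-o(1))k^2Q$ and $\liminf\operatorname{tr}\Phi(Q)/\nu>0$. Then $V^*/V(\hat B)\to\infty$ for identity weights.*

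Theorem 1 does not require $\delta\to0$, and part (a) covers the full phenotype of any new subject. Parts (b) and (c) give $\Delta\asymp\nu d^2/k^2$ when both apply, the shares are equal, $w_1\asymp\nu d^2$ and $d\gg\delta$.

Theorem 3(a) identifies the BLUP as the first term of a series whose sum is the optimal accuracy. In Theorem 3(b), the inequality for $\Phi^2(Q)$ is met by a Perron eigenmatrix whenever $\psi\ge k$. The trace condition says that this eigenmatrix is not confined to a negligible part of the design.

### 2.4 The formula in terms of the kernels

Suppose $\Omega=\sigma_0^{-2}I$, and put $h=\sigma^2/\sigma_0^2$. Let $K^{(2)}=K\circ K$, and let $r_g,r_m$ be the vectors with entries $a_i^TQ_ga_i$ and $b_i^TQ_mb_i$. Substituting into the definition of $\Phi$ gives

$$\psi^2=h^2\lambda_{\max}\big(K_g^{(2)}K_m^{(2)}\big),\qquad w_j=h^{2j+1}\,r_g^T\big(K_m^{(2)}K_g^{(2)}\big)^jr_m .$$

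For equal shares and $\psi<k$, therefore,

$$S_\infty=h\,r_g^T\Big(I-\frac{h^2}{k^2}K_m^{(2)}K_g^{(2)}\Big)^{-1}r_m. \tag{5}$$

For a new subject indexed by $0$, the cubic part of $W_3$ is proportional to

$$\sum_{i,j,l}K_g(0,i)\,y_i\,K_m(i,j)\,y_j\,K_g(j,l)\,y_l\,K_m(l,0).$$

The improvement thus comes from paths that alternate between the two kernels. It cannot be computed from their Hadamard product alone.

## 3 Results

### 3.1 Regular kernels

Let both kernels have unit diagonal, let $\Sigma_0\succeq\sigma_0^2I$, and put $h=\sigma^2/\sigma_0^2$. In the spirit of Goddard (2009), define the effective numbers of markers

$$p_e=n^2\Big/\sum_{i,j}K_g(i,j)^2,\qquad q_e=n^2\Big/\sum_{i,j}K_m(i,j)^2 .$$

We assume the following along a sequence of models.

- **(R1)** Uniformly over rows, the rows of $K_g^{(2)}$ sum to $(1+o(1))n/p_e$ and those of $K_m^{(2)}$ sum to $(1+o(1))n/q_e$.
- **(R2)** $p_e\asymp q_e$, and $\|K_g\|$ and $\|K_m\|$ are $O(n/p_e)$.
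- **(R3)** $\delta\to0$, $\delta\log(2q)=o(k)$ and $\nu=(1-o(1))hn$.

We call kernels satisfying (R1) and (R2) *regular*. The last part of (R3) says that the other model terms absorb a vanishing share of the interaction. The two layers need not be independent in the training sample.

We take weights proportional to $\Lambda_g=n^{-1}\sum_ia_ia_i^T$ and $\Lambda_m=n^{-1}\sum_ib_ib_i^T$. This corresponds to a new subject whose two profiles are drawn independently from those in the sample. The ratio $V^*/V(\hat B)$ is then a ratio of squared correlations with that subject's interaction term.

**COROLLARY 1.** *Assume (R1)–(R3) and $hn/(k\sqrt{p_eq_e})\to x<\infty$.*

a. *If $x<1$, then*
$$\frac{V^*}{V(\hat B)}=\sum_{l,l'}\frac{\pi_l\pi_{l'}}{1-x^2k^2\pi_l\pi_{l'}}+o(1).$$
*For equal shares the limit is $1/(1-x^2)$.*

b. *If $x\ge1$ and the shares are equal, then $V^*/V(\hat B)\to\infty$.*

In this regime the BLUP has squared correlation $(1+o(1))hn/(p_eq_e)$, which scales with the number of marker *pairs*. With equal shares, it is outperformed by an unbounded factor from the much smaller sample size

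$$n^*=k\sqrt{p_eq_e}/h .$$

The optimal predictor is asymptotically $4/3$ times as accurate at $n^*/2$, and twice as accurate at $n^*/\sqrt2$.

### 3.2 Independent markers

Let all entries of the $a_i$ and $b_i$ be independent random signs, divided by $\sqrt p$ and $\sqrt q$ respectively. Suppose that

$$p\asymp q\to\infty,\qquad k=o(p),\qquad h\log^2p\to0,\qquad hn\asymp kp.$$

Let $X$ and $\Sigma_0-\sigma_0^2I$ have rank $O(p)$, which allows both main effects.

The matrix Chernoff inequality (Tropp, 2012) gives $\|p\Lambda_g-I\|\to0$ and $\|q\Lambda_m-I\|\to0$ in probability. Applied to the unit vectors $a_i\otimes b_i$, it gives $\|K_g\circ K_m\|=O_P(n/(pq)+\log p)$. Hence $\delta=O_P(k/p+h\log p)$, and

$$hn-\nu\le O(p)\,h\|K_g\circ K_m\|=o_P(hn).$$

So (R1)–(R3) hold in probability, with $p_e\sim p$ and $q_e\sim q$. The corollary applies both to Tukey's model $k=1$ and to any number $k=o(p)$ of pathways.

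## 4 Discussion

The Hadamard kernel fixes the covariance of an interaction but not how well it can be predicted. For weak interactions and regular kernels, the BLUP is asymptotically optimal when $n\ll n^*$. With equal shares its relative loss grows as $x^2/(1-x^2)$, and polynomials in the two separate kernels recover that loss.

The results have several limits. The upper bounds use Gaussian pathway effects, and sparse effects may allow earlier gains. These bounds also cover procedures that estimate the variance parameters from $Y$, but the predictors $f_J$ take the parameters and shares as known. The exact constant requires $\delta\to0$; otherwise we have only the bounds of Theorems 1 and 2. Above the threshold we prove divergence of the ratio, not its rate. The three-way kernels also proposed by Li *et al.* (2020) remain open, because the recursion behind Lemma 1 closes only for two layers.

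## Appendix A Proofs

### A.1 Standard tools

Let $z$ have independent standard complex Gaussian entries, independent of everything else. For a matrix polynomial $\theta$ with real coefficients, let $\mathcal H\theta$ be its Hermite version, so that $W_s=\mathcal H\theta_s$. We use three standard facts (Janson, 1997), valid for fixed $t$ and smooth $f$ with polynomially bounded derivatives.

- **(H1)** $E[\theta(\nabla)f(t+Z)]=E[\mathcal H\theta(Z)f(t+Z)]$.
- **(H2)** $E\|\mathcal H\theta(Z)\|_F^2=E\|\theta(z)\|_F^2$. If $\theta$ is homogeneous of degree $s$, then $\mathcal H\theta(Z)$ is orthogonal to all polynomials in $Z$ of lower degree.
- **(H3)** $\mathcal H\theta(t+Z)=\mathcal H[\theta(t+\cdot)](Z)$.

For polynomials in $z$, multiplication by $z_i$ is adjoint in $L^2$ to $\partial_i$.

We also use the noncommutative Khintchine inequality (Buchholz, 2001). Write $\|\cdot\|_{(r)}$ for the Schatten $r$-norm. For real matrices $G_i$, independent standard normal $g_i$ and an integer $r\ge1$,

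$$E\Big\|\sum_ig_iG_i\Big\|_{(2r)}^{2r}\le C_r\max\Big\{\operatorname{tr}\Big(\sum_iG_iG_i^T\Big)^r,\ \operatorname{tr}\Big(\sum_iG_i^TG_i\Big)^r\Big\}. \tag{A1}$$

### A.2 Proof of Lemma 1

Gaussian integration by parts in $u_l$ gives

$$E[f(Y)B_l]=\pi_l\sum_iA_i\,E[\partial_if(Y)\,v_lv_l^T].$$

For any test function $g$, integration by parts in $v_l$ gives

$$E[g(Y)v_lv_l^T]=E[g(Y)]\,I+\sum_jA_j^T\,E[\partial_jg(Y)B_l].$$

Combining the two,

$$E[f(Y)B_l]=\pi_lE[\theta_1(\nabla)f(Y)]+\pi_lE[\theta_2(\nabla)f(Y)\,B_l].$$

Apply this again to the derivatives of $f$ in the last term. Since $\theta_2\theta_s=\theta_{s+2}$, after $J$ steps

$$E[f(Y)B_l]=\sum_{j<J}\pi_l^{j+1}E[\theta_{2j+1}(\nabla)f(Y)]+\pi_l^JE[\theta_{2J}(\nabla)f(Y)\,B_l].$$

Use (H1) conditionally on the pathway effects and sum over $l$. This gives $E[f(Y)B]=E[f(Y)\{f_J(Z)+R_J\}]$ for every test function, which is (3). Identity (4) follows from $A_Z=A_Y-PB$. ∎

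### A.3 Two estimates for paths

Let

$$T_i=\begin{pmatrix}0&A_i\\A_i^T&0\end{pmatrix},\qquad T=\sum_iz_iT_i,\qquad N_s=E\|T^s\|_F^2 .$$

Then $\Phi(Q)=\sum_iT_iQT_i$, $N_1=\operatorname{tr}\Phi(I)=2\nu$, and $\theta_s(z)$ is a block of $T^s$.

The matrix $\sum_l\pi_l^JB_l$ is independent of $Z$ and has centred, uncorrelated entries of variance $\mu_{2J}$. Hence

$$E[R_J\mid Z]=0,\qquad E\|R_J\|_F^2\le q\,k^{-2J}N_{2J}. \tag{A2}$$

The next lemma is an elementary form of the principle that crossing pairings are controlled by the covariance norm $\delta$ (Bandeira *et al.*, 2023).

**LEMMA 2.** *Let $Q\succeq0$ be block diagonal, and let $\xi(z)$ be a homogeneous matrix polynomial of degree $s$ with $p+q$ rows. Then*

$$\Big|E\|Q^{1/2}T\xi\|_F^2-E\|\Phi(Q)^{1/2}\xi\|_F^2\Big|\le s\delta\|Q\|\,E\|\xi\|_F^2. \tag{A3}$$

*Consequently,*

$$N_s\le2\nu\prod_{r=1}^{s-1}(d+r\delta), \tag{A4}$$

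$$\Big|E\|W_{2j+1}(Z)\|_w^2-w_j\Big|\le\delta\sum_{r=1}^{2j}r\,\|\Phi^{2j-r}(I)\|\,N_r. \tag{A5}$$

*Proof.* By adjointness and the relation $\partial_iz_j=\mathbf 1_{i=j}+z_j\partial_i$, the difference in (A3) equals

$$\sum_{i,j}E\langle Q^{1/2}T_i\,\partial_j\xi,\ Q^{1/2}T_j\,\partial_i\xi\rangle .$$

This splits over the columns of $\xi$ and the two blocks of $Q$. Each part is the expectation of a sum of the form $\sum_{i,j}\langle A_i'x_j,A_j'x_i\rangle$. Here the $x_i$ are complex vectors, and $A_i'$ is $Q_1^{1/2}A_i$ or $Q_2^{1/2}A_i^T$.

Put $M_{abc}=\sum_i(A_i')_{ab}(x_i)_c$. The sum equals $\sum_{a,b,c}M_{abc}\overline{M_{acb}}$. Since $\|A_t\|_F^2\le\delta|t|^2$ for every complex vector $t$, its modulus is at most

$$\sum_{a,b,c}|M_{abc}|^2\le\delta\|Q\|\sum_i|x_i|^2 .$$

Adjointness and Euler's identity give $\sum_iE\|\partial_i\xi\|_F^2=sE\|\xi\|_F^2$, and (A3) follows.

Taking $Q=I$ and $\xi=T^s$ gives (A4). For (A5), use (H2) to write

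$$E\|W_{2j+1}(Z)\|_w^2=E\|(Q_g\oplus0)^{1/2}\,T^{2j+1}\,(0\oplus Q_m)^{1/2}\|_F^2,$$

and remove the factors $T$ one at a time from the left using (A3). ∎

**LEMMA 3.** *If $\delta\le1$ and $d\le Dk$, then, with $C$ depending only on $s$ and $D$,*

$$E\|W_s(Y)-W_s(Z)\|_F^2\le C\sqrt\delta\,\nu d^{s-1},\qquad E\|W_s(Y)\|_F^2\le C\nu d^{s-1}.$$

*Proof.* Put $F=Y-Z$, so that $A_F=PB$. We first show that

$$E\|A_z\|_{(2r)}^{2r}\le C\nu d^{r-1},\qquad E\|A_F\|_{(2r)}^{2r}\le C\delta\nu d^{r-1}. \tag{A6}$$

The first bound is (A1), applied to the real and imaginary parts.

For the second, $A_F$ is bilinear in the Gaussian arrays $(u_{lc})$ and $(v_{l'e})$. The coefficient of $u_{lc}v_{l'e}$ in its $(a,b)$ entry is

$$\mathbf 1_{l=l'}\sqrt{\pi_l}\sum_i(A_i)_{ab}(A_i)_{ce}.$$

Apply (A1) to each array in turn, as in Haagerup and Pisier (1993). This bounds the moment by a constant times the largest $\|\cdot\|_{(2r)}^{2r}$ of four matrices. They are obtained by placing $a$ among the row indices, $b$ among the column indices, and each of $(l,c)$ and $(l',e)$ on either side. All four have squared Frobenius norm $\operatorname{tr}P^2\le\delta\nu$. It remains to bound their operator norms.

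- If the two index pairs are on the same side, the Gram matrix is $\sum_{i,j}\langle A_i,A_j\rangle A_iA_j^T$ or $\sum_{i,j}\langle A_i,A_j\rangle A_i^TA_j$. Its norm is at most $\delta d$.
- Otherwise the matrix is $\operatorname{diag}(\sqrt{\pi_l})$ tensored with $\sum_iA_i\otimes A_i$ or $\sum_iA_i\otimes A_i^T$. By the Cauchy–Schwarz inequality its squared norm is at most $d^2/k\le Dd$.

This proves (A6).

By (H2) and (H3), the first quantity in the lemma equals $E\|\theta_s(z+F)-\theta_s(z)\|_F^2$. For $s=1$ this is $\operatorname{tr}P^2\le\delta\nu$. For $s\ge2$, the difference is a sum of $2^s-1$ products, each containing a factor $A_F$ or $A_F^T$. Apply Hölder's inequality with exponent $4$ on that factor and $4(s-1)$ on each of the others. By (A6), each product has second moment at most

$$C(\delta\nu d)^{1/2}(\nu d^{2s-3})^{1/2}=C\sqrt\delta\,\nu d^{s-1}.$$

The second claim follows because $E\|W_s(Z)\|_F^2\le E\|A_z\|_{(2s)}^{2s}\le C\nu d^{s-1}$. ∎

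### A.4 Proof of Theorem 1

(a) Write $\varepsilon_0=\gamma^TZ+\zeta$, with $\zeta$ independent of $Z$ and the pathway effects. The target is then $\langle A_0-A_\gamma,B\rangle+\gamma^TY+\zeta$. The last two terms do not change the gain over the BLUP, and $\zeta$ only increases the error. We may therefore take $\varepsilon_0=0$.

Put $A_*=(I+P)^{-1}A_0$. The BLUP has mean squared error $\langle A_0,(I+P)^{-1}A_0\rangle\ge\|A_*\|_F^2$. By (4) with $J=1$, the gain of the posterior mean is at most

$$E\langle A_*,R_1\rangle^2=\mu_2E\|A_zA_z^TA_*\|_F^2\le\mu_2d(d+\delta)\|A_*\|_F^2 .$$

The last step applies (A3) twice.

(b) By (4), (H2) and (A2),

$$\Delta\le\sum_{j=1}^{J-1}k^{-2j}N_{2j+1}+qk^{-2J}N_{2J}.$$

Let $J$ be the least integer with $2J-3\ge\log_2q$. The hypothesis gives $d+2J\delta\le k/2$. Hence (A4) gives $N_s\le2\nu(d+2\delta)^2(k/2)^{s-3}$ for $3\le s\le2J$. The sum is at most $(8/3)\nu(d+2\delta)^2/k^2$, and the last term is at most $2\nu(d+2\delta)^2/k^2$.

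(c) Given the pathway effects, $W_3(Y)$ equals $W_3(Z)$ plus a polynomial of lower degree in $Z$. Pairing (4), for $J=2$, with $W_3(Y)$ therefore gives

$$E\big\langle(I+P)(E[B\mid Y]-\hat B),\,W_3(Y)\big\rangle=\mu_1E\|W_3(Z)\|_F^2 .$$

By Lemma 3, the left side is at most $C(\Delta\nu d^2)^{1/2}$. By (A4) and (A5), the right side is at least $\mu_1\{w_1-6\nu\delta(d+\delta)\}$. ∎

### A.5 Proof of Theorem 2

(a) Let $G=\sum_{j\ge0}k^{-j}\Phi^j(I)$. Then $I\preceq G\preceq\chi I$ and $\Phi(G)=k(G-I)\preceq k(1-1/\chi)G$. It follows that

$$\|\Phi^t(I)\|\le\chi k^t(1-1/\chi)^t. \tag{A7}$$

Put $N_s^G=E\|G^{1/2}T^s\|_F^2$, so that $N_s\le N_s^G\le\chi N_s$. Whenever $s\delta\chi\le k/2$, (A3) gives

$$N_{s+1}^G\le kN_s^G-kN_s+s\delta\chi N_s\le k\Big(1-\frac1{2\chi}\Big)N_s^G .$$

Let $J\ge1$ be the largest integer with $2J-1\le k/(2\delta\chi)$. Then

$$N_s\le2\nu\chi\,k^{s-1}\Big(1-\frac1{2\chi}\Big)^{s-1}\qquad(1\le s\le2J). \tag{A8}$$

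By (3), Jensen's inequality and orthogonality,

$$V^*\le\sum_{j<J}\mu_j^2E\|W_{2j+1}(Z)\|_w^2+qk^{-2J}N_{2J}.$$

By (A5), (A7) and (A8), the sum exceeds $S_J$ by at most

$$\delta\Big(\sum_{r=1}^{2J}rk^{-r}N_r\Big)\Big(\sum_{t\ge0}k^{-t}\|\Phi^t(I)\|\Big)\le\delta\cdot\frac{8\nu\chi^3}{k}\cdot\chi^2 .$$

Since $2J-1>k/(2\delta\chi)-2$, (A8) bounds the last term by $2e\,q\nu\chi k^{-1}e^{-k/(4\chi^2\delta)}$. Finally $S_J\le S_\infty$, because every $w_j\ge0$.

(b) Given the pathway effects, $f_J(Y)$ has degree below $2J$ in $Z$, so it is orthogonal to $R_J$. Hence (3) gives $E\langle B,f_J(Y)\rangle_w=E\langle f_J(Z),f_J(Y)\rangle_w$, and so

$$V(f_J)=E\|f_J(Z)\|_w^2-E\|f_J(Y)-f_J(Z)\|_w^2 .$$

By (H2), (A4) and (A5), the first term differs from $S_J$ by at most $C\nu\delta/k$. By Lemma 3 and $\mu_j\le k^{-j}$, the second is at most $C\sqrt\delta\,\nu$. ∎

### A.6 Proof of Theorem 3

(a) Theorem 2(a) gives $V^*\le S_\infty+o(\nu)$. Since $d\le\chi k$, Theorem 2(b) gives $V(f_J)=S_J+o(\nu)$ for each fixed $J$. By (A7),

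$$\mu_j^2w_j\le k^{-2j}\|\Phi^{2j}(I)\|\operatorname{tr}\Phi(I)\le2\nu\chi(1-1/\chi)^{2j}. \tag{A9}$$

So $(S_\infty-S_J)/\nu\to0$ uniformly as $J\to\infty$. This proves the claims about $V^*$ and $f_J$.

The covariance operator of $\hat B$ is $P(I+P)^{-1}$. It differs from $P$ by a positive operator of trace at most $\delta\nu$. Hence $|V(\hat B)-w_0|\le\delta\nu$.

(b) For identity weights and each fixed $j$,

$$w_j\ge\operatorname{tr}\Phi^{2j+1}(Q)\ge(1-o(1))k^{2j}\operatorname{tr}\Phi(Q).$$

By Theorem 2(b), $\liminf V^*/\nu\ge J\liminf\operatorname{tr}\Phi(Q)/\nu$ for every $J$. Since $V(\hat B)\le\nu$, the ratio diverges. ∎

### A.7 Proof of Corollary 1

Let $\Phi_0,d_0,w_j^0$ be the quantities for $\Omega=\sigma_0^{-2}I$. The map $\Phi$ is linear in $\Omega$, and $\Omega\preceq\sigma_0^{-2}I$. So $\Phi_0-\Phi$ also preserves the semidefinite order, and

$$\operatorname{tr}(\Phi_0-\Phi)(I)=2(hn-\nu)=o(hn).$$

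We have $\Phi_0(I)=hn(\Lambda_g\oplus\Lambda_m)$, so $d\le d_0=O(k)$ by (R2). Condition (R1) says that $a_i^T\Lambda_ga_i=(1+o(1))/p_e$ and $b_i^T\Lambda_mb_i=(1+o(1))/q_e$ uniformly in $i$. Therefore, up to factors $1+o(1)$ in the semidefinite order,

$$\Phi_0(\Lambda_g\oplus0)=\frac{hn}{p_e}(0\oplus\Lambda_m),\qquad \Phi_0(0\oplus\Lambda_m)=\frac{hn}{q_e}(\Lambda_g\oplus0).$$

Thus $\Phi_0^2$ multiplies each of these two matrices by $(x^2+o(1))k^2$. If $x<1$, summing a geometric series shows that $\chi$ is bounded.

Normalize the weights to have operator norm one. Then

$$w_0^0=(1+o(1))\frac{hn}{p_eq_e\|\Lambda_g\|\|\Lambda_m\|}\asymp hn,\qquad k^{-2j}w_j^0=(x^{2j}+o(1))\,w_0^0 .$$

Telescoping $\Phi_0^{2j+1}-\Phi^{2j+1}$ gives

$$0\le w_j^0-w_j\le(2j+1)\,d_0^{2j}\operatorname{tr}(\Phi_0-\Phi)(I)=o(k^{2j}hn).$$

So $w_0\asymp\nu$, and $k^{-2j}w_j/w_0\to x^{2j}$ for each fixed $j$.

If $x<1$, Theorem 3(a) and the tail bound (A9) give

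$$V^*/V(\hat B)=\sum_{j\ge0}\mu_j^2(xk)^{2j}+o(1).$$

Substituting $\mu_j^2=\sum_{l,l'}(\pi_l\pi_{l'})^{j+1}$ and summing over $j$ proves (a).

If $x\ge1$ and the shares are equal, Theorem 2(b) and $V(\hat B)=w_0+o(\nu)$ give $\liminf V^*/V(\hat B)\ge J$ for every $J$. This proves (b). ∎
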